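# FROM WINNER'S CURSE TO PARETO GAIN: EXACT REPORT-CONDITIONAL INTERVALS IN LARGE GAUSSIAN LIBRARIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on selection is expected to lengthen confidence intervals. We show that conditioning on a Pareto report from a large library can shorten them, even below the unadjusted full-sample interval. We consider $K$ independent Gaussian candidates with $d\ge2$ objectives and a common known covariance. A fraction $f<1$ of the data selects the report. Our method, *exchange carving*, has exact coverage given the complete report for every configuration of means.

We determine its length as $K\to\infty$ with $d$ fixed. For this, the means are drawn from an unknown compactly supported law convolved with a possibly degenerate Gaussian. The limiting squared length is an explicit convex combination of those of sample splitting and of the oracle Bayes interval. For bounded means and uncorrelated objective noise, the squared length ratio to splitting for a coordinate converges to $\mathrm{Beta}(1,d-1)$. In that setting a fraction $1-f^{d-1}$ of the exact intervals become shorter than unadjusted ones, while scalar carving converges to splitting.

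When the Gaussian part of the library law is nondegenerate, no valid method has asymptotically more accurate one-sided bounds. This includes methods that know the library law and condition only on the target's membership in the report.

## 1 Introduction

A Pareto shortlist is chosen from noisy scores, so intervals for its members must account for that choice. Anonymous (2027) requires coverage given the complete set of reported labels and obtains it by *scalar carving*, which moves the selection scores along one line. That work finds large gains over sample splitting in small libraries and makes the computation feasible for a thousand candidates. It leaves open how much of the selection sample remains usable in a large library, either by scalar carving or by any other method.

The customary picture places a good conditional interval between two benchmarks. Splitting discards the selection sample and is the longest one should accept. The unadjusted full-sample interval ignores selection and is the shortest one could hope for.

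For large Pareto reports, scalar carving can fall to the first benchmark while another exact method passes the second. Take five objectives with uncorrelated noise, means sampled from any bounded law, and 60% of the data used for selection. As the library grows, the length ratio of scalar carving to splitting tends to one. Our intervals have the same guarantee. Their limiting mean length is 41% of splitting and 64% of the unadjusted interval.

The reason is geometric. A large Pareto front is a thin, densely populated surface. Selection fixes a candidate's distance to this surface, so a line crossing it retains almost no information. The candidate's position *along* the surface remains free, and given selection it is unusually sensitive to the candidate's mean. Exchanging scores among reported labels preserves the report and recovers this information.

We make three contributions.

1. **An exact pivot.** Exchange carving has exact report-conditional coverage in the Gaussian model and is never longer than splitting. It costs $O(K\log K)$ operations per target for fixed $d$ (Theorem 1).
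2. **Its large-library length.** Under the library model of Section 2, it attains the oracle Bayes covariance up to a rank-one term (Theorem 2). Scalar carving converges to splitting for coordinates with nonnegatively correlated noise (Proposition 1).
3. **A matching lower bound.** If the library law has a nondegenerate Gaussian part, no valid method avoids the rank-one term. With one objective, the same bound shows that splitting is optimal (Theorem 3).

## 2 Large-Library Evaluation and Validity Targets

**Exact Gaussian model.** Candidate $j\in[K]$ has mean $\theta_j\in\mathbb R^d$. For known $\Sigma\succ0$ and $f\in(0,1)$, we observe mutually independent selection and held-out scores
$$S_j\sim\mathcal N(\theta_j,\Sigma/f),\qquad B_j\sim\mathcal N(\theta_j,\Sigma/(1-f)).$$
The full-sample score is $T_j=fS_j+(1-f)B_j\sim\mathcal N(\theta_j,\Sigma)$. The residual $S_j-T_j$ is independent of $T$ and has covariance $\Omega=(1-f)\Sigma/f$. Section 4.3 adds noise shared by all candidates.

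The report $\widehat{\mathcal P}$ consists of the labels whose selection scores are not dominated coordinatewise. Its size is $s$. For a fixed $\eta\ne0$, the target of a reported label $k$ is $\nu_k=\eta^\top\theta_k$. Put
$$U=\eta^\top T_k,\qquad \sigma^2=\eta^\top\Sigma\eta,\qquad \rho=\Sigma\eta/\sigma^2,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
We write $\phi_V$ for the centered normal density with variance or covariance $V$.

**Report-level goal.** An interval $I_k$ is *exact* if
$$\mathbb P_\theta(\nu_k\in I_k\mid\widehat{\mathcal P}=P)=1-\alpha$$
for all $\theta\in\mathbb R^{K\times d}$, all reports $P$ of positive probability and all $k\in P$.

**Library model.** To evaluate length, we let $K\to\infty$ with
$$\theta_1,\ldots,\theta_K\ \text{i.i.d. from } G=G_0*\mathcal N(0,\Gamma),\qquad G_0\text{ compactly supported},\quad\Gamma\succeq0. \tag{L}$$
Here $d,f,\Sigma,G,\eta,\alpha$ stay fixed, and $k$ is drawn uniformly from the report. The class contains all bounded laws and all Gaussian laws. Our procedure does not use $G$, and its coverage does not require (L).

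**Benchmarks.** A normal interval with variance $v$ has length $2z_{\alpha/2}\sqrt v$. The unadjusted interval has $v=\sigma^2$. The other two benchmarks are
$$v_{\rm split}=\frac{\sigma^2}{1-f},\qquad v_{\rm Bayes}=\eta^\top V_0\eta,\qquad V_0=\Sigma-\Sigma(\Sigma+\Gamma)^{-1}\Sigma .$$
The second is the limiting posterior variance of $\nu_k$ for an oracle who knows $G$ and sees all the data (Appendix A.6). It is smaller than $\sigma^2$ and vanishes for bounded libraries.

## 3 From Label Symmetry to Exact Conditional Inference

Permuting selection scores among reported labels leaves the complete report unchanged. We condition on the unordered scores of a small group and sum over their assignments.

**Algorithm 1: Exchange carving for $k\in\widehat{\mathcal P}$.** The inputs are a side length $L>0$ and a group limit $m\ge1$.

1. Partition $\mathbb R^d$ into cubes of side $L$, using a uniformly random offset.
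2. Let $\mathcal M$ contain the other reported labels whose selection scores lie in the cube of $S_k$. Form $J$ from $k$ and a uniform sample of $\min(m-1,|\mathcal M|)$ labels of $\mathcal M$, without replacement.
3. List $\{S_j:j\in J\}$ in lexicographic order as $x_1,\ldots,x_{|J|}$. With the empty permanent equal to one, set
$$M_i=\operatorname{per}\big(\phi_\Omega(x_l-T_j)\big)_{l\ne i,\ j\in J\setminus\{k\}},\qquad w(t)=\sum_iM_i\,\phi_\Omega(x_i-t).$$
4. Return $I_k=\{\nu:\alpha/2\le F_k(\nu)\le1-\alpha/2\}$, where
$$F_k(\nu)=\frac{\int_{-\infty}^0\phi_{\sigma^2}(U+u-\nu)\,w(T_k+\rho u)\,du}{\int_{-\infty}^\infty\phi_{\sigma^2}(U+u-\nu)\,w(T_k+\rho u)\,du}. \tag{1}$$

No quadrature is needed. With $o_i=(I-\rho\eta^\top)(x_i-T_k)$,
$$F_k(\nu)=\sum_ip_i(\nu)\,\Phi\!\left(\frac{U-f\eta^\top x_i-(1-f)\nu}{\sigma\sqrt{1-f}}\right), \tag{2}$$
where the weights sum to one and
$$p_i(\nu)\propto M_i\exp\Big\{-\tfrac12o_i^\top\Omega^{-1}o_i-\frac{f(\eta^\top x_i-\nu)^2}{2\sigma^2}\Big\}.$$

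**Theorem 1 (Exactness).** *In the Gaussian model, for every $K,\theta,L,m$, every report $P$ of positive probability and every $k\in P$, the pivot $F_k(\nu_k)$ is uniform given $\widehat{\mathcal P}=P$. The set $I_k$ is an exact interval of length at most $2z_{\alpha/2}\sqrt{v_{\rm split}}$. Given the report, constructing (2) takes $O(s+m2^m)$ operations for fixed $d$.*

Exactness gives false coverage rate $\alpha$. Dividing $\alpha$ among the targets gives report-conditional simultaneous coverage, as in Anonymous (2027, Corollary 1). All proofs appear in Appendix A.

## 4 From Front Geometry to Interval Length

We tune the algorithm so that
$$L\to\infty,\qquad L=o(\sqrt{\log K}),\qquad m/L^{d-1}\to\infty. \tag{3}$$
The choice $m=\lfloor\log_2K\rfloor$, $L=(\log K)^{1/(2d)}$ satisfies (3) for $d\ge2$ and costs $O(K\log K)$ per target.

Let $H=\Sigma/(1-f)-V_0$, the positive definite gap between the splitting and Bayes covariances. For $x\neq0$, put $b=\Sigma(\Sigma+\Gamma)^{-1}x$ and
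$$V(x)=V_0+\frac{bb^\top}{b^\top H^{-1}b},\qquad \beta(x)=\frac{(\eta^\top b)^2}{(\eta^\top H\eta)(b^\top H^{-1}b)}\in[0,1].$$
Both depend only on the direction of $x$. Write $\beta_k=\beta(S_k)$ and
$$v_k=\eta^\top V(S_k)\eta=(1-\beta_k)\,v_{\rm Bayes}+\beta_k\,v_{\rm split}. \tag{4}$$

**Theorem 2 (Bayes precision up to one direction).** *Assume (L), (3) and $d\ge2$. Let $\tilde\nu_k$ solve $F_k(\tilde\nu_k)=1/2$. Then*
$$\sup_\nu\Big|F_k(\nu)-\Phi\Big(\frac{\tilde\nu_k-\nu}{\sqrt{v_k}}\Big)\Big|\xrightarrow{\ \mathbb P\ }0 .$$
*Consequently, the endpoints of $I_k$ are $\tilde\nu_k\pm z_{\alpha/2}\sqrt{v_k}+o_{\mathbb P}(1)$, and $(\tilde\nu_k-\nu_k)/\sqrt{v_k}\Rightarrow\mathcal N(0,1)$.*

*Moreover, with $C=\Gamma+\Sigma/f$, we have $S_k/\sqrt{2\log K}\Rightarrow C^{1/2}\omega$. The unit vector $\omega$ has density proportional to $\prod_{c=1}^d(C^{-1/2}\omega)_c^+$ on the sphere. The limiting length distribution therefore does not depend on $G_0$.*

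**Corollary 1 (The cost is shared among objectives).** *Under the assumptions of Theorem 2, let $\Sigma$ and $\Gamma$ be diagonal and let the targets be coordinates.*

*(a) The $d$ weights $\beta_k$ of one candidate's coordinates sum to one.*

*(b) If $\Gamma=\gamma^2\Sigma$ with $\gamma\ge0$, each weight converges in law to $\mathrm{Beta}(1,d-1)$, and*
$$\mathbb P\big(|I_k|<2z_{\alpha/2}\sigma\big)\longrightarrow1-\Big(\frac{f(1+\gamma^2)}{1+f\gamma^2}\Big)^{d-1}.$$

*(c) If $\Gamma=0$, the squared length ratio to splitting converges in law to $\mathrm{Beta}(1,d-1)$, and its mean tends to $1/d$.*

In (a), the variance averaged over coordinates exceeds the Bayes variance by at most $1/d$ of the largest gap to splitting. In (c), the mean squared length is that of splitting with $d$ times as many held-out observations. The law $G_0$ may couple the objectives arbitrarily.

**Why a Bayes variance appears.** Let $g$ be the marginal density of a selection score. Given $\theta_k$ and membership, the density of $S_k$ is proportional to $\phi_{\Sigma/f}(x-\theta_k)/g(x)$ times the intensity of front points. The first factor is the posterior-to-prior ratio for $\theta_k$. The second is locally constant along the front. Competition with the other candidates thus puts the library law into the conditional likelihood.

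### 4.1 Scalar carving in a large library

In our model, scalar carving fixes the other selection scores and moves $S_k$ along $\rho$. Its pivot averages
$$\Phi\big(\{U-fy-(1-f)\nu\}/\{\sigma\sqrt{1-f}\}\big)$$
over $y\sim\mathcal N(\nu,\sigma^2/f)$, truncated to the values of $\eta^\top S_k$ on that line that reproduce the report (Anonymous, 2027, Appendix C.1).

**Proposition 1 (Collapse to splitting).** *Assume (L) and $d\ge2$, and let $\Sigma\eta$ have nonnegative entries. The scalar-carving endpoints equal $\eta^\top B_k\pm z_{\alpha/2}\sqrt{v_{\rm split}}+o_{\mathbb P}(1)$.*

### 4.2 A matching lower bound

We allow competitors the weaker guarantee
$$\mathbb P_\theta(\nu_j\in\mathcal C_j\mid j\in\widehat{\mathcal P})\ge1-\alpha\qquad\text{for all }\theta\text{ and }j. \tag{5}$$
The confidence sets $\mathcal C_j$ may be randomized, conservative and tailored to $G$. No computational restriction is imposed.

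**Theorem 3 (Optimality).** *Assume (L) with $\Gamma\succ0$ and $d\ge1$, and let (5) hold.*

*(a) If $\mathcal C_j=[\underline\nu_j,\infty)$, then for every $h>0$,*
$$\limsup_{K\to\infty}\mathbb P\big(\underline\nu_k>\nu_k-h\sqrt{v_k}\big)\le\Phi(h-z_\alpha).$$
*The symmetric statement holds for upper bounds. Exchange carving tuned by (3) attains equality when $d\ge2$. Splitting attains it when $d=1$.*

*(b) For confidence sets of any shape,*
$$\liminf_{K\to\infty}\mathbb E|\mathcal C_k|\ge2\{z_\alpha\Phi(z_\alpha)+\phi_1(z_\alpha)\}\lim_{K\to\infty}\mathbb E\sqrt{v_k}.$$

Thus, for $\Gamma\succ0$, protecting the complete report costs no more one-sided accuracy than protecting membership alone. At $\alpha=.05$, part (b) shows that no valid set reduces our limiting mean length by more than about 15%.

### 4.3 Shared evaluation noise

Suppose all $S_j$ receive a common $\mathcal N(0,\Sigma_0/f)$ error and all $B_j$ receive a common $\mathcal N(0,\Sigma_0/(1-f))$ error. These errors are independent of each other and of everything else, and $\Sigma_0\succeq0$ is known. The full-sample covariance becomes $I_K\otimes\Sigma+\mathbf 1\mathbf 1^\top\otimes\Sigma_0$. All four covariance families in Anonymous (2027, Appendix F.1) have this form.

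**Proposition 2 (Exchangeable noise).** *In this model, the modification of Algorithm 1 in Appendix A.9 is exact for every $\theta$. Under their respective assumptions, Theorems 2 and 3 hold with $v_k$ replaced by $v_k+\eta^\top\Sigma_0\eta$. Proposition 1 holds with $v_{\rm split}=\eta^\top(\Sigma+\Sigma_0)\eta/(1-f)$.*

## 5 Limiting Efficiencies

Table 1 evaluates Corollary 1 using $\mathbb E\sqrt{\mathrm{Beta}(1,d-1)}=\prod_{j=1}^{d-1}2j/(2j+1)$. Its entries are analytic limits. We report no simulations.

**Table 1:** Coordinate intervals as $K\to\infty$, for any bounded library law, diagonal $\Sigma$, no shared noise and $f=.6$. Ratios compare mean lengths.

| $d$ | Scalar / splitting | Exchange / splitting | Exchange / unadjusted | Fraction shorter than unadjusted |
|---|---|---|---|---|
| 2 | 1 | .667 | 1.054 | .40 |
| 3 | 1 | .533 | .843 | .64 |
| 5 | 1 | .406 | .642 | .87 |
| 10 | 1 | .284 | .449 | .99 |

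Both exchange ratios tend to zero if $d\to\infty$ after $K\to\infty$, although the evaluation sample per candidate stays fixed.

## 6 Related Work

**Conditional inference and carving.** The closest work is Anonymous (2027), from which we take the report-conditional target. Its Appendix C.3 also describes a fully integrated law, which it approximates by Monte Carlo. Conditioning away Gaussian nuisance parameters follows Lee et al. (2016) and Fithian et al. (2014). Drysdale (2023) studies the scalar carving law. The length bound in Theorem 1 is the analogue for our pivot of that of Kivaranovic & Leeb (2024).

**Information after selection.** Conditioning reduces Fisher information on average over selection outcomes (Fithian et al., 2014; Neufeld et al., 2026). Our results are consistent with this, because a given label is reported with vanishing probability. A nonconvex event can increase information, as happens with the two-sided thresholds studied by Weinstein et al. (2013). We show that the gain can be typical among Pareto-selected candidates and determine its size.

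**Winners and empirical Bayes.** Andrews et al. (2024) and Bakshi et al. (2026) give conditional intervals for winners under one objective. Without held-out data, Hoff & Tokdar (2025) show that exact selective coverage for a winner forces infinite expected width. Their empirical Bayes alternatives have approximate selective coverage. Armstrong et al. (2022) obtain shrinkage gains under average coverage. Yu & Hoff (2018) and Woody et al. (2022) keep frequentist coverage and use a prior to divide the error between tails. Our intervals have equal tails and estimate no prior. Theorem 3(b) uses the argument of Pratt (1961).

**Proof ingredients.** The order $(\log K)^{d-1}$ of the front size is classical for independent coordinates (Barndorff-Nielsen & Sobel, 1966), and Fill & Naiman (2020) study the thickness of that front. Our orthant estimate is a version of the multivariate Mills ratio (Savage, 1962). Selection-preserving swaps appear in conformal prediction (Jin & Ren, 2024), and sums over assignments appear in compound decision theory (Greenshtein & Ritov, 2009). Lemma 5 borrows the decomposition used to analyze privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021).

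## 7 Discussion and Conclusion

**Scope and limitations.** Exactness requires Gaussian scores with the stated known covariance and $f<1$. The length results also require (L) and fixed $d$ and $\alpha$, so they do not cover Bonferroni levels that shrink with the report size. We prove no convergence rate, and expect convergence to be slow because the front grows only with powers of $\log K$. Optimality is established only for $\Gamma\succ0$. Strongly correlated objectives can keep $\beta_k$ large. On a sparse front the group may be a singleton, in which case exchange carving equals splitting.

**Conclusion.** In the libraries studied here, a Pareto report exhausts the selection sample in one direction per reported candidate. In the other $d-1$ directions, exact conditional inference reaches the precision of an oracle who knows the library law. With one objective there are no other directions, which explains why the gain is absent from the winner's problem.

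## A Proofs

### A.1 Proof of Theorem 1

Fix the grid offset and sets $k\in J\subseteq P$. Let $\iota(S)$ be the probability, given $S$, that the report is $P$ and the group is $J$. If $\iota(S)>0$, all labels of $J$ are reported and lie in one cube. Permuting their selection scores preserves both the report and $\mathcal M$. Hence $\iota$ is invariant under these permutations.

On this event, $(T,S)$ has density
$$\iota(S)\prod_j\phi_\Sigma(T_j-\theta_j)\,\phi_\Omega(S_j-T_j).$$
Sum over assignments of the points $x_i$ to the labels in $J$. The factors $\phi_\Omega$ with $j\in J$ sum to $w(T_k)$.

Now condition on the points $x_i$, on $S_{J^c}$ and $T_{-k}$, and on $Z=T_k-\rho U$. Before selection, $Z$ and $U$ are independent. The conditional density of $U$ at $u$ is therefore proportional to $\phi_{\sigma^2}(u-\nu_k)\,w(Z+\rho u)$. The probability integral transform makes (1) uniform, and averaging preserves uniformity given $P$.

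We have $x_i-T_k-\rho u=o_i+\rho(\eta^\top x_i-U-u)$, with $\rho^\top\Omega^{-1}o_i=0$ and $\rho^\top\Omega^{-1}\rho=f/\{(1-f)\sigma^2\}$. Completing the square gives (2).

Formula (2) is the distribution function of $f\eta^\top x_i+(1-f)B'$, where $i\sim p(\nu)$ and $B'\sim\mathcal N(\nu,v_{\rm split})$ are independent. For $\nu'>\nu$, the likelihood ratio of $(i,B')$ is increasing in this sum. By the Neyman–Pearson lemma, an upper-tail test based on the sum is at least as powerful as one of equal size based on $B'$. That is,
$$\Phi^{-1}(F_k(\nu'))\le\Phi^{-1}(F_k(\nu))-(\nu'-\nu)/\sqrt{v_{\rm split}}.$$
So $F_k$ decreases continuously from one to zero, and the length bound follows.

Finally, order the labels of $J\setminus\{k\}$. For each subset of $i$ points, compute its permanent against the first $i$ labels by expanding along the last label. This recursion gives all $M_i$ in $O(m2^m)$ operations. Finding $\mathcal M$ takes $O(s)$. ∎

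### A.2 Tail estimates

From now on assume (L). Write $\xi_j\sim G_0$ for the bounded part of $\theta_j$, and set
$$R=\sqrt{2\log K},\qquad D=\Gamma+\Sigma,\qquad C=D+\Omega.$$
The densities of $S_j$ and $T_j$ are $g=\phi_C*G_0$ and $g_T=\phi_D*G_0$. Let $Q(x)=\mathbb P(S_1\ge x)$. The intensity of reported points is
$$\mu_K(dx)=Kg(x)\{1-Q(x)\}^{K-1}dx .$$
Constants in $\lesssim$ and $O(\cdot)$ do not depend on $K$, which is taken large. The symbol $c_1$ denotes a positive constant that may change between lines.

**Lemma 1.** *Let $a=C^{-1}x$.*

*(a) Uniformly in $x$ and $y$, $\log\{g(x+y)/g(x)\}=-a^\top y-\tfrac12y^\top C^{-1}y+O(|y|)$.*

*(b) For all $x$, $g(x)\lesssim Q(x)\prod_c(1+a_c^+)$. As $\min_ca_c\to\infty$, $Q(x)\sim g(x)/\prod_ca_c$.*

*(c) If $Q(x)\le K^{-1/2}$, then $-\mathbf 1^\top\nabla Q(x)\gtrsim R\,Q(x)$.*

*Proof.* Part (a) follows from $\nabla\log g(x)=-C^{-1}(x-\mathbb E[\xi_1\mid S_1=x])$ and the boundedness of $\xi_1$.

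For the inequality in (b), integrate (a) over the box $0\le y_c\le1/(1+a_c^+)$. For the equivalence, integrate over $y\ge0$ and substitute $y_c=y_c'/a_c$. The integrand tends to $e^{-\sum_cy_c'}$ and is eventually bounded by $e^{-\sum_cy_c'/2}$.

For (c), write $\mathbb P(\mathcal N(0,C)\ge x)=\Phi(q(x))$, so that $Q(x)=\int\Phi(q(x-\xi))\,G_0(d\xi)$. The Gaussian isoperimetric inequality (Borell, 1975) states that enlarging a set of probability $\Phi(q)$ by Mahalanobis distance $\epsilon$ gives probability at least $\Phi(q+\epsilon)$. The orthant above $x$ contains the $\epsilon$-enlargement of the orthant above $x+\epsilon\max_c\sqrt{C_{cc}}\,\mathbf 1$. Hence $-\mathbf 1^\top\nabla q\gtrsim1$.

The Neyman–Pearson lemma for a Gaussian shift gives $|q(x)-q(x')|\le|C^{-1/2}(x-x')|$. If $Q(x)\le K^{-1/2}$, then for every $\xi$ in the support of $G_0$,
$$q(x-\xi)\le\Phi^{-1}(K^{-1/2})+O(1)\le-R/2 .$$
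Since $\phi_1(q)\ge|q|\Phi(q)$ for $q<0$, differentiating under the integral proves (c). ∎

Let $\mathcal Z=\{Q>K^{-1/2}\}\cup\{|C^{-1/2}x|>2R\}$. Then
$$\mu_K(\mathcal Z)\le Ke^{-(K-1)/\sqrt K}+K\,\mathbb P(|C^{-1/2}S_1|>2R)=O(K^{-2}).$$

**Lemma 2.** *For every ball $\mathcal B$ of radius $\tau$ and every Borel set $E\subset(0,\infty)$,*
$$\mu_K\{x\in\mathcal B\setminus\mathcal Z:KQ(x)\in E\}\lesssim(\tau R)^{d-1}\int_Ee^{-\chi/2}\,d\chi .$$
*Restricting further to $\min_c(C^{-1}x)_c\le\epsilon R$ multiplies the bound by $\epsilon+1/R$.*

*Proof.* Outside $\mathcal Z$, Lemma 1(b) bounds the density of $\mu_K$ by a constant times $R^dKQ(1-Q)^{K-1}$. The further restriction gives the extra factor. Integrate first along lines parallel to $\mathbf 1$, using $\chi=KQ$ as the variable. By Lemma 1(c), the length element is $\lesssim d\chi/(R\chi)$. Also $(1-\chi/K)^{K-1}\le e^{-\chi/2}$. The lines meeting $\mathcal B$ have cross-section $O(\tau^{d-1})$. ∎

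### A.3 A typical reported candidate

**Lemma 3.** *Under $\mu_K/\mu_K(\mathbb R^d)$, the pair $(x/R,KQ(x))$ converges in law to $(C^{1/2}\omega,\chi)$. Here $\omega$ is as in Theorem 2 and $\chi$ is an independent standard exponential variable. Moreover, $\mathbb E|s/\mathbb Es-1|\to0$.*

*Proof.* Write $x=\varrho C^{1/2}\omega$ with $|\omega|=1$, and put $\lambda=C^{-1/2}\omega$. Consider the region
$$\mathcal A_\epsilon=\Big\{\min_c\lambda_c\ge\epsilon,\quad \chi:=\frac{Kg(x)}{R^d\prod_c\lambda_c}\in[\epsilon,1/\epsilon]\Big\}.$$
Since $\partial_\varrho\log g=-\varrho+O(1)$, on this region $\varrho=R+O(1)$ and $|d\varrho|\sim d\chi/(R\chi)$. Lemma 1(b) gives $KQ\sim\chi$. Thus, uniformly on $\mathcal A_\epsilon$,
$$Kg(x)\,dx\sim R^{2d-2}\sqrt{\det C}\,\prod_c\lambda_c\,d\omega\,d\chi,\qquad(1-Q)^{K-1}\to e^{-\chi}. \tag{6}$$

For large $K$, a point outside $\mathcal A_\epsilon\cup\mathcal Z$ satisfies $\min_c(C^{-1}x)_c\le2\epsilon R$ or $KQ\notin[2\epsilon,1/(2\epsilon)]$. Lemma 2 with $\tau\asymp R$ bounds the mass of such points by $O((\epsilon+1/R)R^{2d-2})$. Letting $\epsilon\to0$ proves the first claim.

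If $d=1$, then $s=1$. Otherwise let $s'$ count reported points in $\mathcal A_\epsilon$. Writing $\vee$ for the coordinatewise maximum,
$$\mathbb E\,s'(s'-1)\le K^2\iint_{\mathcal A_\epsilon^2}g(x)g(x')\{1-Q(x)-Q(x')+Q(x\vee x')\}^{K-2}\,dx\,dx'. \tag{7}$$
Use the coordinates in (6). If $\omega\ne\omega'$, then $|x-x'|\to\infty$. So $x\vee x'$ eventually exceeds $x$ or $x'$ by at least one in some coordinate, and Lemma 1 gives $KQ(x\vee x')\to0$.

Dominated convergence bounds (7) by $(1+o(1))(\mathbb Es')^2$. Since $\mathbb Es'\to\infty$, we get $s'/\mathbb Es'\to1$ in $L^2$. Finally, $\mathbb E(s-s')/\mathbb Es$ is arbitrarily small for small $\epsilon$. ∎

**Reduction to regular sequences.** Drawing $k$ uniformly from the report weights each reported label by $1/s$. Replacing this weight by $1/\mathbb Es$ changes the joint law by $o(1)$ in total variation, by Lemma 3. By symmetry, we may therefore take $k=1$ and condition on $1\in\widehat{\mathcal P}$.

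Call $\lambda=C^{-1/2}\omega$ *regular* if:

- all its entries are positive;
- $\xi\mapsto\lambda^\top\xi$ has a unique maximizer $\xi_\lambda$ on the support of $G_0$;
- $\kappa:=D^{-1}C\lambda$ satisfies $\kappa^\top\rho\ne0$.

The limiting $\lambda$ is almost surely regular. The second condition holds wherever the convex support function is differentiable, and the third excludes a hyperplane. Both are automatic for $d=1$.

Call a sequence $x^*=x^*_K$ *regular* if $x^*/R\to C\lambda$ for a regular $\lambda$ and $KQ(x^*)$ converges in $(0,\infty)$. Let $\mathbb P^*$ be the law given $S_1=x^*$ and $1\in\widehat{\mathcal P}$. By Lemma 3, Skorokhod's representation and bounded convergence, it suffices to prove convergence in probability under $\mathbb P^*$ along every regular sequence. Constants may now depend on that sequence.

### A.4 The front is locally flat and dense

Let $\ell$ be surface measure on the hyperplane $\lambda^\perp$, multiplied by $\prod_c\lambda_c/|\lambda|$. For $d=1$ it is the unit mass at zero.

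**Lemma 4.** *Along a regular sequence the following hold.*

*(a) $R^{1-d}\mu_K(x^*+\cdot)\to\ell$ vaguely.*

*(b) If $d\ge2$, then $R^{1-d}\sum_{j\in\widehat{\mathcal P}}\delta_{S_j-x^*}\to\ell$ vaguely in $\mathbb P^*$-probability.*

*(c) Under (3), there are $O_{\mathbb P}((LR)^{d-1})$ reported points $x^*+y$ with $|y|\le\sqrt dL$. With probability tending to one, they all satisfy $|\lambda^\top y|\le2+o(1)|y|$, where the $o(1)$ is deterministic.*

*Proof.* If $x/R\to C\lambda$, Lemma 1 gives, uniformly on any ball of radius $o(R)$,
$$\log\{Q(x+y)/Q(x)\}=-R\lambda^\top y+o(R)|y|+o(1). \tag{8}$$

(a) For $y'\in\lambda^\perp$, let $t_K(y')$ solve $KQ(x^*+y'+t_K\mathbf 1)=1$. By (8), $t_K\to0$ locally uniformly. Write $y=y'+(t_K(y')+h/R)\mathbf 1$. On compact sets of $(y',h)$,
$$KQ\to\chi=e^{-h\lambda^\top\mathbf 1},\qquad Kg\sim R^d\chi\prod_c\lambda_c,\qquad dy=\frac{\lambda^\top\mathbf 1}{R|\lambda|}\,dy'\,dh .$$
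Also $y\to y'$ and $\int\chi e^{-\chi}dh=1/\lambda^\top\mathbf 1$. By Lemma 2 and the monotonicity of $Q$, the normalized mass of $|h|>h_0$ in any fixed ball is asymptotically small for large $h_0$. This proves (a).

(b) Let $P'$ be the front of candidates $2,\ldots,K$, with no conditioning. Its intensity $\mu_{K-1}$ is $(1+o(1))\mu_K$ outside $\mathcal Z$ and gives $\mathcal Z$ mass $O(K^{-2})$. Sum a nonnegative continuous function of compact support over its points with $|h|\le h_0$, and bound the second moment as in (7).

Distinct $y',y''\in\lambda^\perp$ satisfy $\lambda^\top(y'\vee y'')>0$, because $\lambda$ has positive entries. By (8), the term $KQ(x\vee x')$ again tends to zero. As $d\ge2$, the diagonal $y'=y''$ is null. Dominated convergence shows that the variance of the sum is $o(R^{2d-2})$. The omitted points have small normalized mean, so (b) holds for $P'$.

Under $\mathbb P^*$, the other candidates are conditioned on an event of probability $(1-Q(x^*))^{K-1}$. This stays bounded away from zero, so convergence in probability is preserved. The report is obtained from $P'$ by adding label 1 and deleting points with $y\le0$. That closed orthant meets $\lambda^\perp$ only at the origin and is $\ell$-null. This proves (b).

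(c) Lemma 2, applied to $P'$, gives the count. It also shows that the expected number of these points with $KQ\notin[e^{-R},e^R]$ tends to zero. For the remaining points, apply (8). ∎

### A.5 The permanent weights

Define
$$A=DC^{-1},\qquad W=D-DC^{-1}D=(D^{-1}+\Omega^{-1})^{-1},\qquad a^*=C^{-1}(x^*-\xi_\lambda),$$
$$t^*=\xi_\lambda+Da^*,\qquad\theta^*=\xi_\lambda+\Gamma a^*.$$
Thus $t^*-\theta^*=\Sigma a^*$.

For bounded $y$ and $r$, consider the posterior of $\xi_1$ given either $S_1=x^*+y$ or $T_1=t^*+r$. Its $G_0$-density is proportional to $\exp\{R\lambda^\top\xi+o(R)\}$, uniformly on the support. It therefore converges to the point mass at $\xi_\lambda$. Integrating the gradient of $\log g_T$ gives
$$\log\frac{g_T(t^*)}{g_T(t^*+r)}=a^{*\top}r+\tfrac12r^\top D^{-1}r+\varepsilon_K(r), \tag{9}$$
where $\varepsilon_K\to0$ locally uniformly and $|\varepsilon_K(r)|\lesssim|r|$ everywhere.

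Let $p(t\mid x)=g_T(t)\phi_\Omega(x-t)/g(x)$ be the density of $T_j$ given $S_j=x$. Given also $\xi_j=\xi$, this law is $\mathcal N(\xi+A(x-\xi),W)$. Hence
$$p(t^*+r\mid x^*+y)\to\phi_W(r-Ay),\qquad p(t^*+r\mid x^*+y)\lesssim e^{-c_1|r-Ay|^2}. \tag{10}$$
The convergence is locally uniform and the bound is global.

For the group points put $y_i=x_i-S_1$ and $\pi_i=g(x_i)M_i/\sum_lg(x_l)M_l$. Let $i_0$ be the index with $x_{i_0}=S_1$. Then
$$w(t)\propto\frac1{g_T(t)}\sum_i\frac{\pi_i}{\pi_{i_0}}\,p(t\mid x_i). \tag{11}$$

**Lemma 5.** *Assume $d\ge2$ and (3). Along a regular sequence there are random normalizers $N_K$ such that*
$$\Lambda_K:=N_K^{-1}\sum_i(\pi_i/\pi_{i_0})\,\delta_{y_i}\to\ell$$
*vaguely in $\mathbb P^*$-probability.*

*Proof.* **Unweighted points.** Let $q=\min\{1,(m-1)/|\mathcal M|\}$ be the sampling fraction and put $N_K=qR^{d-1}$. By Lemma 4(c) and (3), $N_K\to\infty$ in probability. The random cube contains any fixed ball about $x^*$ with probability tending to one.

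Given $S$ and the offset, a sampled sum of a nonnegative function $\psi$ has mean $q\sum_{\mathcal M}\psi$ and variance at most $q\sum_{\mathcal M}\psi^2$. Lemma 4(b) therefore yields $N_K^{-1}\sum_i\delta_{y_i}\to\ell$.

**Weights as likelihood ratios.** Condition on $S$ and $J$. Let $\mathbb Q_i$ be the law of a randomly ordered list of independent draws from $p(\cdot\mid x_l)$, $l\ne i$. Its density at $(T_j)_{j\in J\setminus\{1\}}$ is $g(x_i)M_i$ times a factor independent of $i$. Up to order, the observed list has law $\mathbb Q_{i_0}$. Consequently,
$$\mathbb E\big[\,|\pi_i/\pi_{i_0}-1|\ \big|\ S,J\big]=\|\mathbb Q_i-\mathbb Q_{i_0}\|_1 .$$
By Markov's inequality, it suffices to show that this tends to zero uniformly over $|y_i|\le\tau$, for each fixed $\tau$.

**Changing one draw is undetectable.** Fix $\delta\in(0,1/2)$. The densities $p(t^*+\cdot\mid x^*+y)$ with $|y|\le\tau$ are mixtures of normals with covariance $W$ and bounded means. So there are a ball $\mathcal B$ and $\epsilon\in(0,1)$, independent of $K$, with two properties. Each density gives $\mathcal B$ mass at least $1-\delta$. On $\mathcal B$, each lies between $\epsilon$ and $1/\epsilon$ times the uniform density.

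For every $l\notin\{i,i_0\}$ with $|y_l|\le\tau$, generate its centered draw uniformly on $\mathcal B$ with probability $\epsilon$, and from the residual law otherwise. Let $n'$ count the uniform draws. The number of eligible indices diverges, so $n'\to\infty$ in probability.

Given which draws are uniform, $\mathbb Q_i$ and $\mathbb Q_{i_0}$ arise by the same random operation from a shuffled list of $n'$ uniform draws and one extra draw. Only the law of the extra draw differs. Conditioning that draw on $\mathcal B$ costs at most $2\delta$ in $L^1$. It then has density $\psi\le2/\epsilon$ relative to the uniform law.

The shuffled list has relative density $(n'+1)^{-1}\sum_l\psi(r_l)$. Under the uniform product law, this has mean one and variance at most $2/\{\epsilon(n'+1)\}$. Comparing both lists with that product law gives
$$\|\mathbb Q_i-\mathbb Q_{i_0}\|_1\le4\delta+2\,\mathbb E\big[\sqrt{2/\{\epsilon(n'+1)\}}\ \big|\ S,J\big].$$
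Let $K\to\infty$ and then $\delta\to0$. ∎

Distant points are controlled by the statistic
$$\Delta=\sum_i\pi_ie^{-|y_i|}\Big/\sum_{|y_i|\le1}\pi_i .$$

**Lemma 6.** *$\mathbb E[\Delta\mid1\in\widehat{\mathcal P}]$ is bounded by a constant depending only on $d$.*

*Proof.* Under (L), the pairs $(T_j,S_j)$ are independent with density $g_T(t)\phi_\Omega(x-t)$. Integrate out $T_1$ and use the invariance from Appendix A.1. Given the offset, the report, $J$, the points $x_i$, $S_{J^c}$ and $T_{-1}$, the index $i_0$ has distribution $\pi$.

Partition $\mathbb R^d$ into congruent cubes $E$ of diameter one. If $x_{i_0}\in E$, the denominator of $\Delta$ is at least $\sum_{x_i\in E}\pi_i$, which is the conditional probability of that event. The conditional mean of $\Delta$ is thus at most
$$\sum_i\pi_i\sum_Ee^{-\operatorname{dist}(x_i,E)},$$
and the inner sum is bounded by a constant depending only on $d$. ∎

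### A.6 Proofs of Theorem 2 and Corollary 1

By Lemma 6, we may restrict to $\{\Delta\le\Delta_0\}$ for an arbitrary fixed $\Delta_0$, and then pass to a regular sequence. On this event, Lemma 5 gives
$$\int e^{-|y|}\Lambda_K(dy)\le\Delta_0\,\Lambda_K\{|y|\le1\}=O_{\mathbb P}(1). \tag{12}$$

**Cancellation.** Let $r_0=T_1-t^*$, which is $O_{\mathbb P}(1)$ by (10). Write $r=r_0+\rho u$ and $\nu=\eta^\top\theta^*+h$. Then
$$U+u-\nu=\sigma^2\rho^\top a^*+\eta^\top r-h .$$
The normal density in (1) contributes $e^{-u\rho^\top a^*}$. By (9), $1/g_T$ contributes $e^{u\rho^\top a^*}$. These diverging terms cancel. By (11), the integrand of (1) is proportional, as a function of $u$, to
$$\exp\Big\{-\frac{(\eta^\top r-h)^2}{2\sigma^2}+\tfrac12r^\top D^{-1}r+\varepsilon_K(r)\Big\}\int p(t^*+r\mid x^*+y)\,\Lambda_K(dy). \tag{13}$$

**Domination.** Keep $(r_0,h)$ in a compact set. Since $\rho^\top D^{-1}\rho\le\rho^\top\Sigma^{-1}\rho=\sigma^{-2}$, the exponential factor is at most $e^{O(1+|u|)}$.

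We have $\kappa^\top A=\lambda^\top$ and $\kappa^\top\rho\ne0$. The linear map $(u,y)\mapsto(\rho u-Ay,\lambda^\top y)$ is therefore injective. By Lemma 4(c), with probability tending to one,
$$|u|+|y|\lesssim1+|\rho u-Ay|$$
for all $u$ and all $y$ in the support of $\Lambda_K$. By (10), the joint integrand in (13) is then $\lesssim e^{-|u|-2|y|}$.

With (12), this makes the contribution from outside a large compact set uniformly small in probability. On compact sets, (9), (10) and Lemma 5 apply. Both integrals in (1), normalized as in (13), thus converge to those obtained by replacing $\varepsilon_K$, $p$ and $\Lambda_K$ by $0$, $\phi_W(r-Ay)$ and $\ell$. Equicontinuity makes the convergence uniform in $(r_0,h)$.

**The limit.** The hyperplane $A\lambda^\perp$ has normal $\kappa$, so
$$\int\phi_W(r-Ay)\,\ell(dy)\propto\exp\Big\{-\frac{(\kappa^\top r)^2}{2\kappa^\top W\kappa}\Big\}. \tag{14}$$
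Since $\Sigma W^{-1}\Sigma=\Sigma D^{-1}\Sigma+f\Sigma/(1-f)=H$, the matrix $V=V(C\lambda)$ satisfies
$$\Sigma^{-1}V\Sigma^{-1}=\Sigma^{-1}-D^{-1}+\frac{\kappa\kappa^\top}{\kappa^\top W\kappa}. \tag{15}$$
Put $v=\eta^\top V\eta$, which is positive because $\kappa^\top\rho\neq0$. By (14) and (15), the logarithm of the limiting integrand has $u$-derivative
$$\frac{h-\eta^\top V\Sigma^{-1}r_0}{\sigma^2}-\frac{v\,u}{\sigma^4}. \tag{16}$$
The limit is thus proportional to a normal density. Its probability of $(-\infty,0]$ is $\Phi((\hat\nu-\nu)/\sqrt v)$, where $\hat\nu=\eta^\top(\theta^*+V\Sigma^{-1}r_0)$.

Monotonicity of $F_1$ extends the convergence from bounded $h$ to all $\nu$. It follows that $\tilde\nu_1-\hat\nu\to0$ in probability, and $v_1\to v$ by continuity. This proves the uniform approximation and the endpoint formula. Asymptotic normality follows because $F_k(\nu_k)$ is exactly uniform. Lemma 3 gives the limit of $S_k/R$. ∎

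**The Bayes benchmark.** Given $\xi_1$ and all data, $\theta_1$ is normal with covariance $V_0$ and mean $\xi_1+\Gamma D^{-1}(T_1-\xi_1)$. The posterior of the bounded vector $\xi_1$ concentrates, as shown before (9). The posterior variance of $\nu_1$ therefore tends to $v_{\rm Bayes}$.

**Proof of Corollary 1.** If $\Sigma$ and $\Gamma$ are diagonal, so is $H$. The weight of coordinate $c$ is then $(b_c^2/H_{cc})/\sum_{c'}(b_{c'}^2/H_{c'c'})$, which proves (a).

If $\Gamma=\gamma^2\Sigma$, then $C,D,H$ are multiples of $\Sigma$, and the limiting weight is $\omega_c^2$. The squared coordinates of a uniform point on the positive sphere are Dirichlet$(\frac12,\ldots,\frac12)$. Weighting by $\prod_c\omega_c$ makes them Dirichlet$(1,\ldots,1)$, with $\mathrm{Beta}(1,d-1)$ marginals. By (4), $v_k<\sigma^2$ exactly when $\beta_k<(1-f)/(1+f\gamma^2)$. This proves (b).

For (c), $v_{\rm Bayes}=0$, and the length bound in Theorem 1 gives convergence of moments. ∎

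### A.7 Proof of Proposition 1

Work along a regular sequence and fix $\delta>0$. Since $\rho\ge0$ and $\rho\ne0$, we have $\lambda^\top\rho>0$. The open orthants $\{y>-\delta\rho\}$ and $\{y<\delta\rho\}$ therefore both meet $\lambda^\perp$. By Lemma 4(b), each contains the offset of another reported candidate with probability tending to one.

On this event, $S_1+t\rho$ is dominated for every $t\le-\delta$. It dominates another reported candidate for every $t\ge\delta$. The entire scalar support thus lies within $\delta$ of $\eta^\top S_1$.

Each term averaged by the scalar pivot then equals $\Phi((\eta^\top B_1-\nu+e)/\sqrt{v_{\rm split}})$ for some $|e|\le f\delta/(1-f)$. Its endpoints lie within $f\delta/(1-f)$ of the splitting endpoints. Let $\delta\to0$. ∎

### A.8 Proof of Theorem 3

Let $\mathbb P_\vartheta$ be the law of the data given $\theta_1=\vartheta$ and $1\in\widehat{\mathcal P}$, with the other means drawn from $G$. Multiply (5) by the membership probability and integrate over those means. This gives $\mathbb P_\vartheta(\eta^\top\vartheta\in\mathcal C_1)\ge1-\alpha$ for every $\vartheta$. The bounds below are uniform over procedures, so they apply equally to every label.

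**The limit experiment.** The statistic $T_1$ is sufficient for $\{\mathbb P_\vartheta\}$. Its density is proportional to
$$\phi_\Sigma(t-\vartheta)\int\phi_\Omega(x-t)\{1-Q(x)\}^{K-1}dx\ \propto\ \frac{\phi_\Sigma(t-\vartheta)}{g_T(t)}\int p(t\mid x)\,\mu_K(dx).$$
Take a regular sequence $x^*$, used here only as a reference point, and let $\vartheta-\theta^*$ be bounded. By (9) and $t^*-\theta^*=\Sigma a^*$, the density of $r=T_1-t^*$ is proportional to
$$\exp\big\{r^\top\Sigma^{-1}(\vartheta-\theta^*)-\tfrac12r^\top(\Sigma^{-1}-D^{-1})r+\varepsilon_K(r)\big\}\cdot R^{1-d}\!\int p(t^*+r\mid x)\,\mu_K(dx).$$

Lemma 2 bounds the $R^{1-d}\mu_K$-mass of every unit ball. With (10) and Lemma 4(a), the last factor is therefore uniformly bounded and converges pointwise to the integral in (14). Since $\Gamma\succ0$, we have $\Sigma^{-1}-D^{-1}\succ0$, so dominated convergence applies. By (15),
$$\big\|\operatorname{Law}_\vartheta(\theta^*+V\Sigma^{-1}r)-\mathcal N(\vartheta,V)\big\|_1\to0, \tag{17}$$
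uniformly for bounded $\vartheta-\theta^*$.

**Two-point comparison.** Put $\vartheta'=\vartheta+hV\eta/\sqrt v$. Then $\eta^\top\vartheta'=\eta^\top\vartheta+h\sqrt v$, and the corresponding normals in (17) are at Mahalanobis distance $|h|$. Rejecting when $\eta^\top\vartheta'\notin\mathcal C_1$ is a level-$\alpha$ test of $\mathbb P_{\vartheta'}$. Sufficiency, (17) and the Neyman–Pearson lemma give
$$\mathbb P_\vartheta(\eta^\top\vartheta+h\sqrt v\in\mathcal C_1)\ge\Phi(z_\alpha-|h|)-o(1), \tag{18}$$
uniformly for bounded $h$ and $\vartheta-\theta^*$.

**Averaging over the reported mean.** Given $S_1$ and membership,
$$\theta_1=\Gamma C^{-1}S_1+(I-\Gamma C^{-1})\xi_1+\text{an independent normal vector of fixed law}.$$
We can therefore extend the Skorokhod representation of Appendix A.3 so that $\theta_1-\theta^*$ is almost surely bounded. Define $v^\circ=\eta^\top V(C\Gamma^{-1}\theta_1)\eta$, which depends on $\theta_1$ alone. Both $v^\circ$ and $v_1$ tend to $v$, and both are at least $v_{\rm Bayes}>0$.

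Apply (18) at $\vartheta=\theta_1$ and use Fatou's lemma:
$$\liminf_K\mathbb P\big(\nu_1+h\sqrt{v^\circ}\in\mathcal C_1\mid1\in\widehat{\mathcal P}\big)\ge\Phi(z_\alpha-|h|).$$
For half-lines, this gives the inequality in (a), because $v^\circ/v_1\to1$ and the bound is continuous in $h$. For $d\ge2$, Theorem 2 shows that the solution of $F_k(\underline\nu_k)=1-\alpha$ attains it. For $d=1$, we have $\beta_k=1$, so splitting attains it.

For (b), note that for every $h_0$,
$$|\mathcal C_1|\ge\sqrt{v^\circ}\int_{-h_0}^{h_0}\mathbf 1\{\nu_1+h\sqrt{v^\circ}\in\mathcal C_1\}\,dh .$$
The right side is bounded, so its expectation is unaffected in the limit by the reduction in Appendix A.3. Apply (18) and Fatou's lemma, and let $h_0\to\infty$. The result follows from
$$\int\Phi(z_\alpha-|h|)\,dh=2\{z_\alpha\Phi(z_\alpha)+\phi_1(z_\alpha)\}.\qquad∎$$

### A.9 Proof of Proposition 2

**Construction.** Put
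$$\sigma_0^2=\eta^\top\Sigma_0\eta,\qquad\sigma_1^2=\sigma^2+\sigma_0^2,\qquad\rho_0=\Sigma_0\eta/\sigma_1^2,\qquad\rho_1=\Sigma\eta/\sigma_1^2.$$
Draw an independent $e^*\sim\mathcal N(0,\Omega/K)$. With bars denoting averages over candidates, define
$$T_j'=T_j-\rho_0U,\qquad S_j'=S_j-(\bar S-\bar T)+e^*-\rho_0U .$$
Run steps 1–3 of Algorithm 1 on $(T',S')$. In (1), use the integrand $\phi_{\sigma_1^2}(U+u-\nu)\,w(T_k'+\rho_1u)$, with the original $U$.

**Exactness.** The table $S'$ is a common translate of $S$ and has the same report. The residuals $S_j'-T_j'$ are i.i.d. $\mathcal N(0,\Omega)$ and independent of $T$. Also, $(T'_{-k},T_k'-\rho_1U)$ is independent of $U\sim\mathcal N(\nu_k,\sigma_1^2)$. The conditioning argument of Appendix A.1 now proves uniformity.

**Length.** Up to a common translation, $(T',S')$ is distributed as data $(T^\circ,S^\circ)$ from the independent model. We may take $T_j=T_j^\circ+\zeta$, with $\zeta\sim\mathcal N(0,\Sigma_0)$ independent of $(T^\circ,S^\circ)$. The grid offset is uniform, and the weights depend only on differences of scores. The translation therefore does not affect the joint law of the data and the function $u\mapsto w(T_k'+\rho_1u)$.

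Substitute $u'=u\sigma^2/\sigma_1^2$, so that $\rho_1u=\rho u'$. The integrand becomes (13) at $u'$, with $h$ replaced by $h-\eta^\top\zeta$ and an extra factor $\exp\{-\sigma_0^2u'^2/(2\sigma^4)\}$. The domination argument is unchanged, and $v$ becomes $v+\sigma_0^2$ in the last term of (16). This proves the stated form of Theorem 2.

**Lower bound.** Add a parameter $c\in\mathbb R^d$ to every candidate's mean. Reveal separately the independent-model data and the two common errors, each shifted by $c$. This can only help a procedure. By (17), the sufficient statistics are asymptotically $\mathcal N(\vartheta,V)\otimes\mathcal N(c,\Sigma_0)$.

Shift $(\vartheta,c)$ by $h(V\eta,\Sigma_0\eta)/\sqrt{v+\sigma_0^2}$. This has Mahalanobis length $|h|$ and changes the target by $h\sqrt{v+\sigma_0^2}$. The rest of Appendix A.8 applies.

**Scalar carving.** Its line moves candidate $k$ relative to all others in direction $\rho_1\ge0$. Appendix A.7 applies with $\sigma_1$ in place of $\sigma$. ∎
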